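# An interior point framework with a first-order right-hand side: gradient and Newton complexities add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interior point algorithms in which a nonlinear objective enters the Newton system only through the right-hand side. Suppose that the feasible set has a $\vartheta$-self-concordant barrier and that the objective is convex with a Lipschitz gradient on the whole space. An accelerated method needs a certain number $N$ of projected gradient steps, and computing each projection by path following leads to about $N\sqrt\vartheta$ Newton steps. We show that this product can be replaced by a sum. Given a well-centered starting point and bounds on the problem constants, our algorithm keeps the accelerated gradient count, up to an additive logarithm, and evaluates gradients only at strictly feasible points. It takes $O(N+\sqrt\vartheta\log(1/\varepsilon))$ Newton steps and factorizes only $O(\sqrt\vartheta\log(1/\varepsilon))$ matrices. No compatibility between the objective and the barrier is required. Additive bounds also hold for Hölder continuous subgradients and, on bounded sets, for stochastic gradients and Lipschitz monotone variational inequalities. For polyhedra in standard form with $n$ variables, fast matrix multiplication gives a total of $O(Nn^2+n^{2.5}\log n\log(1/\varepsilon))$ exact real operations besides the gradients.

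**Keywords.** Interior point methods, General right-hand side, Accelerated gradient methods, Self-concordant barriers

**JEL classification number.** C61

## 1. Introduction

Many interior point algorithms (IPAs) share the matrix of the Newton system and differ in its right-hand side. Darvay [7] generated new right-hand sides by transforming the centering equation. Ai and Zhang [1] split the right-hand side into two parts with separate step-lengths. E.-Nagy and Varga [11] treated the right-hand side as an input of the algorithm. For linear optimization, they showed that the $O(\sqrt n\log(1/\varepsilon))$ iteration bound survives under a few inequalities on the function that defines it, even without continuity. This suggests asking how much the right-hand side can carry. We show that it can carry a whole nonlinear objective, known only through its gradients.

Two theories apply to such problems. Path-following methods need $O(\sqrt\vartheta\log(1/\varepsilon))$ Newton steps, where $\vartheta$ is the barrier parameter. However, they require an objective that is compatible with the barrier [23] or satisfies a scaled Lipschitz condition [28]. Accelerated gradient methods [22] require only an $L$-Lipschitz gradient. They take $N=O(\sqrt{LR^2/\varepsilon})$ steps, where $R$ bounds the distance to a solution, or $N=O(\sqrt{L/\mu}\log(1/\varepsilon))$ steps under $\mu$-strong convexity. Each step contains a projection, which for a general polyhedron is a quadratic program. Inexact projections suffice [26], and computing them by an IPA gives $N\sqrt\vartheta$ Newton steps up to logarithmic factors. This product is the best general bound that we know of for a method with the accelerated gradient count.

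Several other combinations of the two theories have been examined. Auslender and Teboulle [4] obtained an accelerated interior gradient method, which solves a nonlinear proximal subproblem in every step. Hessian barrier algorithms [10] use one linear system per step and give bounds polynomial in $1/\varepsilon$ for approximate stationarity. Gatmiry and Mhammedi [12] replaced projections by barrier Newton steps in online optimization, with regret bounds in which the barrier parameter enters as a factor. De Marchi, Malitsky and Taylor [8] recently analyzed mirror descent with logarithmic barriers. Hamad and Hinder [13] proved an $O(\varepsilon^{-2/3})$ bound on regularized Newton steps in a different setting, with general convex constraints. Conditional gradient sliding [18] keeps the accelerated gradient count, but calls a linear optimization oracle $O(1/\varepsilon)$ times.

We prove that the two complexities add. Let $E$ bound the initial error, and let $\Lambda=1+\log(6E/\varepsilon)$. From a well-centered starting point, and with $L,\mu,R,E$ known, our algorithm finds an $\varepsilon$-optimal point using

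$$N=O\Big(\Lambda+\min\big\{\sqrt{LR^2/\varepsilon},\ \sqrt{L/\mu}\,\Lambda\big\}\Big)\ \text{ gradients},$$

$$O(N+\sqrt\vartheta\,\Lambda)\ \text{ Newton steps},\qquad O(\sqrt\vartheta\,\Lambda)\ \text{ factorizations}.$$

This is Theorem 3.7. The constraints therefore cost as many factorizations as one run of a short-step method with a linear objective, plus a constant number of back-solves per gradient. The bounds contain no Hoffman constant, Slater radius or bound on the multipliers.

The main idea is to use the barrier as friction on the *averaged* sequence of an accelerated method. The sequence that is normally projected may then leave the feasible set. Lemma 3.3 shows that the increments of the barrier gradient can replace the normal vectors of the projections, with a surplus that bounds the total length of the trajectory in the barrier metric.

The other ingredients are known. The outer iteration combines optimistic gradient steps [24, 25] with averaging, as in Cutkosky [6] and Joulani et al. [15]. Hessian-driven damping was studied for differential equations in [2], and as a model of inelastic shocks in [3]. Proximal terms that combine a quadratic with a barrier appear in [4]. The two step-lengths follow [1, 11].

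Section 2 derives the Newton systems. Section 3 presents the framework and proves the main theorem. Section 4 treats special problem classes, and Section 5 bounds the arithmetic cost for linear constraints. Section 6 contains concluding remarks.

### 1.1. Notations

The Euclidean norm is $\|\cdot\|$, and $\|v\|_H=(v^THv)^{1/2}$ for a positive definite matrix $H$. For a barrier $\Phi$, we write $\|v\|_x=\|v\|_{\nabla^2\Phi(x)}$ and denote the dual norm by $\|\cdot\|_x^*$. Products, powers and logarithms of vectors are componentwise, and $\mathbf e$ is the all-one vector. All computations are in exact real arithmetic.

## 2. The theoretical basis of the algorithm

Let $\mathcal K\subset\mathbb R^d$ be a closed convex set with nonempty interior that contains no line. Let $\Phi$ be a $\vartheta$-self-concordant barrier for $\mathcal K$, with $\vartheta\ge1$. We consider

$$\min_{x\in\mathcal K}\ f(x)=\psi(x)+h(Bx),\qquad \psi(x)=c^Tx+\frac\mu2\|Bx\|^2, \tag{2.1}$$

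where $B\in\mathbb R^{q\times d}$, $\mu\ge0$, and $h:\mathbb R^q\to\mathbb R$ is convex. The basic case is $B=I$, $c=0$. A general $B$ allows auxiliary variables, such as epigraph variables, that do not count in the distance to the solution.

We use three standard facts [22, Chapter 5], [23, Chapter 2]. Let $x\in\operatorname{int}\mathcal K$. If $t=\|v\|_x<1$, then $x+v\in\operatorname{int}\mathcal K$ and

$$(1-t)^2\nabla^2\Phi(x)\preceq\nabla^2\Phi(x+v)\preceq(1-t)^{-2}\nabla^2\Phi(x). \tag{2.2}$$

If $u\in\operatorname{int}\mathcal K$ and $t=\|u-x\|_x$, then

$$\Phi(u)\ge\Phi(x)+\nabla\Phi(x)^T(u-x)+t-\log(1+t). \tag{2.3}$$

If $u\in\mathcal K$ and $0<\sigma\le1$, then

$$\Phi(u+\sigma(x-u))\le\Phi(x)+\vartheta\log(1/\sigma). \tag{2.4}$$

The algorithm maintains pairs $(x,s)$ with $s\approx-\nabla\Phi(x)$. On the orthant this is the centering equation $xs\approx\mathbf e$. Define

$$r(x,s)=-\nabla\Phi(x)-s,\qquad \beta(x,s)=\|r(x,s)\|_x^*,$$

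$$\mathcal N=\{(x,s):\ x\in\operatorname{int}\mathcal K,\ \beta(x,s)\le10^{-3}\}.$$

Given positive numbers $\gamma_0,\rho$ and positive weights $a_1,a_2,\dots$, let

$$T_0=1,\quad T_k=T_{k-1}+a_k,\quad \tau_k=\frac{a_k}{T_k},\quad \gamma_k=\gamma_{k-1}+\mu a_k,\quad \lambda_k=\frac{\gamma_k}{\rho\tau_k}.$$

We view the iterates $x_k$ as running averages of points $z_k$, which need not be feasible:

$$z_k=x_{k-1}+\frac{x_k-x_{k-1}}{\tau_k},\qquad\text{that is,}\qquad T_kx_k=T_{k-1}x_{k-1}+a_kz_k. \tag{2.5}$$

The framework receives vectors $g_0,g_1,\dots\in\mathbb R^q$, where $g_k$ may depend on everything up to $x_k$. For problem (2.1), $g_k$ is a subgradient of $h$ at $Bx_k$. Starting from $y_0=Bx_0$, iteration $k$ finds $(x_k,s_k)\in\mathcal N$ such that

$$a_k\big(\nabla\psi(z_k)+B^Tg_{k-1}\big)+\gamma_{k-1}B^T(Bz_k-y_{k-1})+\rho(s_{k-1}-s_k)=0, \tag{2.6}$$

and then sets

$$y_k=Bz_k-\frac{a_k}{\gamma_k}(g_k-g_{k-1}). \tag{2.7}$$

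In a projected method, the last term of (2.6) would be a normal vector of $\mathcal K$ at $z_k$. Here, for short steps, it is approximately $\rho\nabla^2\Phi(x_k)(x_k-x_{k-1})$, a friction term.

By (2.5), equation (2.6) is equivalent to

$$\lambda_kB^TB(x_k-x_{k-1})-(s_k-s_{k-1})=p_k, \tag{2.8}$$

where

$$p_k=-\frac1\rho\Big(a_k(c+B^Tg_{k-1})+B^T(\gamma_kBx_{k-1}-\gamma_{k-1}y_{k-1})\Big).$$

To solve it within $\mathcal N$, we take a symmetric matrix $H\approx\nabla^2\Phi(x)$ and use two Newton systems:

$$\left.\begin{aligned}\lambda_kB^TB\Delta x_--\Delta s_-&=p_k\\ H\Delta x_-+\Delta s_-&=0\end{aligned}\right\}\qquad\left.\begin{aligned}\lambda_kB^TB\Delta x_+-\Delta s_+&=0\\ H\Delta x_++\Delta s_+&=r(x,s).\end{aligned}\right\} \tag{2.9}$$

Both reduce to systems with the positive definite matrix $\lambda_kB^TB+H$. As in [1, 11], the centering direction gets a full step and the other direction gets a step-length $\alpha\le1$.

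## 3. The algorithmic framework and its analysis

Throughout this section we assume the following property.

**(P)** There is a $g^*\in\mathbb R^q$ such that $(c+B^Tg^*)^Tx$ is bounded from below on $\mathcal K$.

It holds if $c=0$. By the optimality condition, it also holds whenever (2.1) has an optimal solution.

We call $x_0\in\operatorname{int}\mathcal K$ *centered with respect to* $u^*\in\mathcal K$ if

$$\nabla\Phi(x_0)^T(x_0-u^*)\le\vartheta. \tag{3.1}$$

**Remark 1.** Suppose that $\mathcal K$ is bounded and $\|\nabla\Phi(x_0)\|_{x_0}^*\le1/6$. Then (3.1) holds for every $u^*\in\mathcal K$. Indeed, the analytic center $x_c$ satisfies $\|x_c-x_0\|_{x_0}\le1/5$ and $\|u^*-x_c\|_{x_c}\le\vartheta+2\sqrt\vartheta$ [22, Chapter 5], so $\|u^*-x_0\|_{x_0}\le4\vartheta$ by (2.2). Such a point is produced by the usual preliminary phase of a barrier method, which does not involve the objective.

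The parameters satisfy the following conditions.

**(C₁)** Numbers $\varepsilon,R>0$ and $E\ge\max\{\varepsilon,\mu R^2\}$ are given, and

$$\bar T=\frac{6E}\varepsilon,\qquad\Lambda=1+\log\bar T,\qquad\gamma_0=\frac E{R^2},\qquad\rho=\frac E{\vartheta\Lambda}.$$

**(C₂)** We have $0<a_k\le T_{k-1}$, the sequence $a_k$ is nondecreasing, and $a_k/T_{k-1}$ is nonincreasing.

**(C₃)** In every Newton step, $0.98\,\nabla^2\Phi(x)\preceq H\preceq1.02\,\nabla^2\Phi(x)$.

**Algorithm 3.1** (Outline of the framework)

```
Input: x_0 in int K, parameters satisfying (C1)
x := x_0;  s := s_0 := -∇Φ(x_0);  y_0 := B x_0;  k := 0;  obtain g_0
while T_k < T̄ do
    k := k+1;  choose a_k;  compute λ_k and p_k;  t := 1
    while t > 0 do
        choose H and solve the systems (2.9)
        if t‖Δx_-‖_H ≤ 0.02 then α := t             (final step)
        else α := 0.01/‖Δx_-‖_H                     (damped step)
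        x := x + αΔx_- + Δx_+;  s := s + αΔs_- + Δs_+;  t := t - α
    end while
    (x_k, s_k) := (x, s);  compute z_k;  obtain g_k;  compute y_k
end while
```

A pass through the inner loop is a *Newton step*. The step-lengths of one iteration sum to 1, so (2.8) holds exactly when the inner loop ends.

Let $N$ be the number of outer iterations. By (C₂), the sequence $\tau_k$ is nonincreasing and $T_k\le2T_{k-1}$. Since also $\tau_k\le\log(T_k/T_{k-1})$, we have

$$\tau_k\le\frac12,\qquad\tau_{k+1}\ge\frac{\tau_k}2,\qquad\bar T\le T_N\le2\bar T,\qquad\sum_{k=1}^N\tau_k\le\log T_N\le\Lambda. \tag{3.2}$$

Furthermore, $\gamma_0\ge\mu$ gives $\mu T_k\le\gamma_k\le\gamma_0T_k$, and $a_N\ge a_1$ gives $\tau_N\ge\tau_1/T_N$. Therefore

$$\lambda_1\le\dots\le\lambda_N,\qquad\log(\lambda_N/\lambda_1)\le2\Lambda. \tag{3.3}$$

### 3.1. Convergence analysis

We first examine one Newton step. Write

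$$\Delta x=\alpha\Delta x_-+\Delta x_+,\qquad\Delta s=\alpha\Delta s_-+\Delta s_+,\qquad\delta=\|\Delta x\|_H,\qquad\chi=-\Delta s^T\Delta x.$$

**Lemma 3.1.** *Let $(x,s)\in\mathcal N$ and $\beta=\beta(x,s)$. Then the following hold.*

1. *We have $\delta\le0.0211$. In a damped step, $0.00898\le\delta\le0.0111$.*
2. *We have $\chi\ge\delta^2-1.02\,\beta\delta$.*
3. *The new pair lies in $\mathcal N$, and $\beta(x+\Delta x,s+\Delta s)\le\delta/22$.*

*Proof.* Let $r=r(x,s)$. By (C₃), $\|v\|_x\le1.02\|v\|_H$ for all $v$. From $(\lambda_kB^TB+H)\Delta x_+=r$ we get

$$\|\Delta x_+\|_H^2\le r^T\Delta x_+\le1.02\,\beta\|\Delta x_+\|_H.$$

Thus $\|\Delta x_+\|_H\le0.00102$, and the step-length rule gives the first statement. The second follows from $\Delta s=r-H\Delta x$.

Let $t=\|\Delta x\|_x\le1.02\,\delta\le0.0216$. The new point is interior, and $s+\Delta s=-\nabla\Phi(x)-H\Delta x$. Hence the new residual equals

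$$\Big(H-\int_0^1\nabla^2\Phi(x+\sigma\Delta x)\,d\sigma\Big)\Delta x.$$

By (2.2) and (C₃), the matrix in parentheses lies between $\pm\big(0.02+\frac t{1-t}\big)\nabla^2\Phi(x)$. Passing to the dual norm at $x+\Delta x$ costs a factor $1/(1-t)$. The new proximity is therefore at most

$$\Big(0.02+\frac t{1-t}\Big)\frac t{1-t}\le0.044\,\delta\le\frac\delta{22}<10^{-3}.\qquad\square$$

Let $M_k$ be the number of Newton steps in iteration $k$, and let $\ell_k$ be the sum of their lengths $\delta$. Put $\beta_k=\beta(x_k,s_k)$, so that $\beta_0=0$, and

$$J_k=(s_{k-1}-s_k)^T(x_k-x_{k-1}).$$

The next lemma bounds the work in an iteration by $J_k$. The size of $p_k$ does not appear in the bound.

**Lemma 3.2.** *Every inner loop is finite, and*

$$M_k\le1+112\,\ell_k,\qquad\beta_k\le\frac{\ell_k}{22},\qquad J_k\ge\frac{\ell_k^2}{15}-\beta_{k-1}^2.$$

*Proof.* Index the Newton steps of iteration $k$ by $j$. By (2.9),

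$$\chi_j=\alpha_jp_k^T\Delta x_j-\lambda_k\|B\Delta x_j\|^2.$$

Let $v$ be the sum of the first $M$ vectors $\Delta x_j$. Since $\sum_{j\le M}\alpha_j\le1$, the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^M\frac{\chi_j}{\alpha_j}=p_k^Tv-\lambda_k\sum_{j=1}^M\frac{\|B\Delta x_j\|^2}{\alpha_j}\le p_k^Tv-\lambda_k\|Bv\|^2. \tag{3.4}$$

By Lemma 3.1, every damped step has $\chi_j\ge0.00898\cdot0.00796>7.1\cdot10^{-5}$. Every step has $\chi_j\ge-0.00102^2/4>-10^{-6}$.

If the first $M$ steps are damped, the left side of (3.4) is at least $7\cdot10^{-5}M^2$. On the other hand, $p_k=-(a_k/\rho)(c+B^Tg^*)+B^Tw$ for a fixed vector $w$, and $x_{k-1}+v\in\mathcal K$. By (P), the right side is at most a constant plus $\|w\|\|Bv\|-\lambda_k\|Bv\|^2$, which is bounded. Hence the loop is finite. The first two inequalities of the lemma now follow from Lemma 3.1.

Take $M=M_k$. By (2.8), the right side of (3.4) equals $J_k$. If $M=1$, then

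$$J_k=\chi_1\ge\ell_k^2-1.02\,\beta_{k-1}\ell_k\ge\frac{\ell_k^2}{15}-\beta_{k-1}^2.$$

Let $M\ge2$. A damped step uses less than half of the remaining value of $t$, so $\alpha_M>\alpha_{M-1}$. Thus $\chi_M/\alpha_M\ge-10^{-6}/\alpha_{M-1}$, and

$$J_k\ge7\cdot10^{-5}\sum_{j<M}\frac1{\alpha_j}\ge7\cdot10^{-5}(M-1)^2.$$

Finally, $\ell_k\le0.0111(M-1)+0.0211\le0.0322(M-1)$, and $0.0322^2/15<7\cdot10^{-5}$. $\square$

For $u\in\operatorname{int}\mathcal K$, define

$$D_k(u)=\Phi(u)-\Phi(x_k)+s_k^T(u-x_k),\qquad S=\sum_{k=1}^N\frac{\ell_k^2}{\tau_k}.$$

A normal vector of $\mathcal K$ at a point $z$ has a nonnegative inner product with $z-u$. The following lemma is our substitute for this property, and it is the central step of the analysis.

**Lemma 3.3.** *For every $u\in\operatorname{int}\mathcal K$,*

$$\sum_{k=1}^N(s_{k-1}-s_k)^T(z_k-u)\ge\frac S{35}-D_0(u).$$

*Proof.* By (2.3), for every interior point $u$,

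$$D_k(u)\ge\min_{t\ge0}\big(t-\log(1+t)-\beta_kt\big)=\beta_k+\log(1-\beta_k)\ge-\beta_k^2. \tag{3.5}$$

Expanding the definitions gives

$$(s_{k-1}-s_k)^T(x_k-u)=D_k(u)-D_{k-1}(u)+D_{k-1}(x_k).$$

By (2.5), $z_k=x_k+(1/\tau_k-1)(x_k-x_{k-1})$. Using Lemma 3.2, (3.5) and $\tau_k\le1/2$, we obtain

$$\begin{aligned}(s_{k-1}-s_k)^T(z_k-u)&=D_k(u)-D_{k-1}(u)+D_{k-1}(x_k)+\Big(\frac1{\tau_k}-1\Big)J_k\\&\ge D_k(u)-D_{k-1}(u)+\frac{\ell_k^2}{30\tau_k}-\frac{\beta_{k-1}^2}{\tau_k}.\end{aligned}$$

We sum over $k$ and use $D_N(u)\ge-\beta_N^2$. By (3.2), $\beta_0=0$ and Lemma 3.2, the error terms satisfy

$$\beta_N^2+\sum_{k=1}^N\frac{\beta_{k-1}^2}{\tau_k}\le2\sum_{k=1}^N\frac{\beta_k^2}{\tau_k}\le\frac S{242}.$$

Since $1/30-1/242>1/35$, the statement follows. $\square$

We now combine this with the standard estimate for optimistic gradient steps.

**Lemma 3.4.** *For arbitrary vectors $g_k$ and every $u\in\operatorname{int}\mathcal K$,*

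$$\sum_{k=1}^Na_k\big(\psi(z_k)-\psi(u)+g_k^TB(z_k-u)\big)+\frac{\rho S}{35}\le\frac{\gamma_0}2\|B(x_0-u)\|^2+\rho D_0(u)+V,$$

*where*

$$V=\sum_{k=1}^N\Big(\frac{a_k^2}{2\gamma_k}\|g_k-g_{k-1}\|^2-\frac{\gamma_{k-1}}2\|Bz_k-y_{k-1}\|^2\Big).$$

*Proof.* We have

$$\nabla\psi(z_k)^T(z_k-u)=\psi(z_k)-\psi(u)+\frac\mu2\|B(z_k-u)\|^2.$$

Hence the inner product of (2.6) with $z_k-u$ gives

$$\begin{aligned}&a_k\big(\psi(z_k)-\psi(u)+g_{k-1}^TB(z_k-u)\big)+\rho(s_{k-1}-s_k)^T(z_k-u)\\&\qquad=\frac{\gamma_{k-1}}2\|y_{k-1}-Bu\|^2-\frac{\gamma_k}2\|B(z_k-u)\|^2-\frac{\gamma_{k-1}}2\|Bz_k-y_{k-1}\|^2.\end{aligned}$$

By (2.7),

$$a_k(g_k-g_{k-1})^TB(z_k-u)=\frac{\gamma_k}2\|B(z_k-u)\|^2-\frac{\gamma_k}2\|y_k-Bu\|^2+\frac{a_k^2}{2\gamma_k}\|g_k-g_{k-1}\|^2.$$

Add the two identities, sum over $k$, and apply Lemma 3.3. $\square$

A comparison point on the boundary has to be moved slightly inside.

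**Lemma 3.5.** *Let $x_0$ be centered with respect to $u^*\in\mathcal K$, and let $u=u^*+(x_0-u^*)/\bar T$. Then $u\in\operatorname{int}\mathcal K$ and $\rho D_0(u)\le E$.*

*Proof.* The point $u$ is interior because $x_0$ is. By (2.4) and (3.1),

$$D_0(u)\le\vartheta\log\bar T+(1-1/\bar T)\,\nabla\Phi(x_0)^T(x_0-u^*)\le\vartheta\Lambda.\qquad\square$$

### 3.2. The complexity of the algorithm

We choose $H$ by the following *lazy rule*. Store a point $\bar x$, a number $\bar\lambda$ and a factorization of $B^TB+\nabla^2\Phi(\bar x)/\bar\lambda$, and use

$$H=\frac{\lambda_k}{\bar\lambda}\nabla^2\Phi(\bar x).$$

Before the first Newton step, set $(\bar x,\bar\lambda)=(x_0,\lambda_1)$. Before any later step, reset $(\bar x,\bar\lambda)$ to $(x,\lambda_k)$ if $\lambda_k>1.005\,\bar\lambda$, or if the lengths $\delta$ since the last reset sum to more than $1/200$.

The matrix $\lambda_kB^TB+H$ is a multiple of the stored one. Between resets, a Newton step therefore needs only one barrier gradient, two back-solves and a constant number of matrix-vector products.

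**Lemma 3.6.** *The total length $\ell=\sum_k\ell_k$ is at most $\sqrt{\Lambda S}$, and there are at most $N+112\,\ell$ Newton steps. The lazy rule satisfies (C₃) and uses at most $1+200\,\ell+402\,\Lambda$ barrier Hessians and factorizations.*

*Proof.* By the Cauchy–Schwarz inequality and (3.2), $\ell^2\le S\sum_k\tau_k\le\Lambda S$. The number of Newton steps follows from Lemma 3.2.

Under the lazy rule, $H\succeq\nabla^2\Phi(\bar x)$ by (3.3). Hence $\|x-\bar x\|_{\bar x}\le1/200$ whenever a step is computed. By (2.2),

$$0.995^2\,\nabla^2\Phi(x)\preceq H\preceq1.005\cdot0.995^{-2}\,\nabla^2\Phi(x),$$

which implies (C₃). At most $200\,\ell$ resets are caused by the lengths. By (3.3), at most $2\Lambda/\log1.005\le402\,\Lambda$ are caused by $\lambda_k$. $\square$

Let $g(y)$ denote the subgradient of $h$ returned at $y$. We express smoothness by constants $L>0$ and $\eta\ge0$ such that

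$$h(y')\ge h(y)+g(y)^T(y'-y)+\frac{\|g(y')-g(y)\|^2}{2L}-\eta\qquad\text{for all }y,y'\in B(\operatorname{int}\mathcal K). \tag{3.6}$$

If $\nabla h$ is $L$-Lipschitz on $\mathbb R^q$, then (3.6) holds with $\eta=0$ [22, Theorem 2.1.5]. Positive values of $\eta$ will cover nonsmooth functions, as in [9, 21].

**Theorem 3.7.** *Let $x^*$ be an optimal solution of (2.1), and let $x_0$ be centered with respect to $x^*$. Suppose that (C₁) holds with $R\ge\|B(x_0-x^*)\|$ and $E\ge f(x_0)-f(x^*)$. Suppose also that (3.6) holds with*

$$\eta\max\big\{1,\sqrt{6LR^2/\varepsilon}\big\}\le\varepsilon/3. \tag{3.7}$$

*Run Algorithm 3.1 with matrices $H$ satisfying (C₃), and with*

$$g_k=g(Bx_k),\qquad a_k=\min\big\{T_{k-1},\ \sqrt{T_{k-1}\gamma_{k-1}/L}\big\}.$$

*Then all points $x_k$ are strictly feasible, $f(x_N)-f(x^*)\le\varepsilon$, and the following hold.*

1. *The algorithm evaluates $N+1$ subgradients, where, with $L/0=\infty$,*
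$$N\le2\Lambda+\min\big\{1+7\sqrt{LR^2/\varepsilon},\ \ 2\sqrt{L/\mu}\,\Lambda\big\}.$$
2. *We have $\ell\le18\sqrt\vartheta\,\Lambda$, so the number of Newton steps is at most $N+O(\sqrt\vartheta\,\Lambda)$.*
3. *With the lazy rule, $O(\sqrt\vartheta\,\Lambda)$ barrier Hessians and factorizations suffice.*

*The implied constants are absolute.*

*Proof.* The weights are nondecreasing, and $\gamma_k/T_k=\mu+(\gamma_0-\mu)/T_k$ is nonincreasing. Thus (C₂) holds.

Let $u=x^*+(x_0-x^*)/\bar T$ and $h_k=h(Bx_k)$. By (3.6), the subgradient inequality and (2.5),

$$\begin{aligned}T_kh_k-T_{k-1}h_{k-1}-a_kh(Bu)&=T_{k-1}(h_k-h_{k-1})+a_k(h_k-h(Bu))\\&\le a_kg_k^TB(z_k-u)-\frac{T_{k-1}}{2L}\|g_k-g_{k-1}\|^2+T_{k-1}\eta.\end{aligned} \tag{3.8}$$

Since $\psi$ is convex on all of $\mathbb R^d$, we also have

$$T_k\psi(x_k)-T_{k-1}\psi(x_{k-1})\le a_k\psi(z_k).$$

Add these inequalities, sum over $k$, and apply Lemma 3.4. Because $a_k^2/\gamma_k\le T_{k-1}/L$, the negative terms in (3.8) absorb $V$. Using Lemma 3.5, we get

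$$\begin{aligned}T_N\big(f(x_N)-f(u)\big)+\frac{\rho S}{35}&\le f(x_0)-f(u)+\frac{\gamma_0R^2}2+\rho D_0(u)+\eta\sum_{k=1}^NT_{k-1}\\&\le\frac52E+\eta\sum_{k=1}^NT_{k-1}.\end{aligned}$$

By (C₂) and $T_{N-1}<\bar T$,

$$\sum_{k=1}^NT_{k-1}\le\frac{T_{N-1}}{a_N}\sum_{k=1}^Na_k\le T_N\max\big\{1,\sqrt{6LR^2/\varepsilon}\big\}.$$

Convexity gives $f(u)\le f(x^*)+\varepsilon/6$. Together with (3.7), this yields

$$T_N\big(f(x_N)-f(x^*)\big)+\frac{\rho S}{35}\le\frac52E+\frac\varepsilon2T_N. \tag{3.9}$$

Both terms on the left are nonnegative, since $x_N$ is feasible. From $T_N\ge\bar T$ we get $f(x_N)-f(x^*)\le11\varepsilon/12$. From $T_N\le2\bar T$ we get $\rho S/35\le8.5E$, so $S\le300\,\vartheta\Lambda$. Lemma 3.6 now proves statements 2 and 3.

It remains to count the iterations. Those with $a_k=T_{k-1}$ have $\tau_k=1/2$, so there are at most $2\Lambda$ of them by (3.2). In every other iteration,

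$$\sqrt{T_k}-\sqrt{T_{k-1}}\ge\frac{a_k}{(1+\sqrt2)\sqrt{T_{k-1}}}\ge0.4\sqrt{\frac{\gamma_0}L},\qquad\tau_k\ge\frac{a_k}{2T_{k-1}}\ge\frac12\sqrt{\frac\mu L}.$$

The first inequality bounds their number by $1+2.5\sqrt{L\bar T/\gamma_0}\le1+7\sqrt{LR^2/\varepsilon}$. The second bounds it by $2\sqrt{L/\mu}\,\Lambda$. $\square$

## 4. Constants and bounds for special problem classes

Table 1 lists the classes that we treat. Under the assumptions stated for each row, the algorithm takes $N+O(\sqrt\vartheta\Lambda)$ Newton steps and uses $O(\sqrt\vartheta\Lambda)$ factorizations. In row 4, these counts and the error bound hold in expectation.

| | Problem class | $N$, up to a constant factor | Result |
|---|---|---|---|
| 1. | $L$-Lipschitz gradient | $\Lambda+\sqrt{LR^2/\varepsilon}$ | Theorem 3.7 |
| 2. | $L$-Lipschitz gradient, $\mu$-strongly convex | $\sqrt{L/\mu}\,\Lambda$ | Theorem 3.7 |
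| 3. | Hölder subgradients, exponent $\nu$, constant $G$ | $\Lambda+(GR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ | Corollary 4.1 |
| 4. | Stochastic gradients, bounded $\mathcal K$ | $\Lambda+\sqrt{LR^2/\varepsilon}+\sigma^2R^2/\varepsilon^2$ | Corollary 4.2 |
| 5. | Lipschitz monotone operator, bounded $\mathcal K$ | $\Lambda+LR^2/\varepsilon$ | Theorem 4.3 |

*Table 1. Number of first-order evaluations.*

For row 2, let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient on $\mathbb R^d$. We take $B=I$, $c=0$ and $h=f-\frac\mu2\|\cdot\|^2$. This function is convex and has an $L$-Lipschitz gradient.

**Corollary 4.1.** *Let $0\le\nu<1$, and suppose that $\|g(y)-g(y')\|\le G\|y-y'\|^\nu$ for all distinct $y,y'\in\mathbb R^q$. Let $x_0,R,E$ be as in Theorem 3.7, and suppose that $X=GR^{1+\nu}/\varepsilon\ge1$. Then, for a suitable $L$, the conclusions of Theorem 3.7 hold with $N=O(\Lambda+X^{2/(1+3\nu)})$.*

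*Proof.* Put

$$t_0=R(108X^3)^{-1/(1+3\nu)},\qquad L=2Gt_0^{\nu-1},\qquad\eta=Gt_0^{1+\nu}.$$

Considering $t\le t_0$ and $t\ge t_0$ separately, we see that $Gt^{1+\nu}\le Lt^2/2+\eta$ for all $t\ge0$. Given $y$ and $y'$, let $y''=y'-(g(y')-g(y))/L$ and $t=\|y''-y'\|$. Convexity and the Hölder condition give

$$h(y)+g(y)^T(y''-y)\le h(y'')\le h(y')+g(y')^T(y''-y')+Gt^{1+\nu}.$$

Therefore

$$h(y')-h(y)-g(y)^T(y'-y)\ge Lt^2-Gt^{1+\nu}\ge Lt^2/2-\eta,$$

which is (3.6). Substitution gives $\eta^2\cdot6LR^2/\varepsilon=\varepsilon^2/9$ and $2\le LR^2/\varepsilon\le216\,X^{4/(1+3\nu)}$. Thus (3.7) holds, and the bound on $N$ follows. $\square$

**Corollary 4.2.** *Let $\mathcal K$ be bounded, let $\nabla h$ be $L$-Lipschitz on $\mathbb R^q$, and let $x_0,R,E$ be as in Theorem 3.7. Suppose that $g_k=\nabla h(Bx_k)+\xi_k$, where, conditionally on the past, $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$. Choose the weights of Theorem 3.7 with $L$ replaced by*

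$$L'=\max\{2L,\ 216\,\sigma^4R^2/\varepsilon^3,\ \varepsilon/R^2\}.$$

*Then $\mathbb Ef(x_N)-f(x^*)\le\varepsilon$, the number $N$ is as in row 4 of Table 1, and statements 2 and 3 of Theorem 3.7 hold in expectation.*

*Proof.* The weights and $N$ are deterministic, and $N$ is bounded as before with $L'$ in place of $L$. Inequality (3.8) holds for the true gradients with $\eta=0$. Replacing the true gradient by $g_k$ in its linear term creates the error $a_k\xi_k^TB(z_k-u)$. This has mean zero, because $z_k$ is bounded and is determined before $\xi_k$. Moreover,

$$V\le\sum_{k=1}^NT_{k-1}\Big(\frac{\|\nabla h(Bx_k)-\nabla h(Bx_{k-1})\|^2}{2L}+\frac{\|\xi_k-\xi_{k-1}\|^2}{L'}\Big).$$

The first term in parentheses is absorbed as before. The second has expectation at most $\eta'=2\sigma^2/L'$, and the pair $(L',\eta')$ satisfies (3.7). Hence (3.9) holds in expectation. By Lemma 3.6 and Jensen's inequality, $\mathbb E\ell\le\sqrt{\Lambda\,\mathbb ES}\le18\sqrt\vartheta\Lambda$, which gives the remaining bounds. $\square$

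The vectors $g_k$ need not be gradients. For a monotone map $F$, define the gap function

$$\operatorname{gap}(x)=\max_{v\in\mathcal K}F(v)^T(x-v),$$

which is nonnegative on $\mathcal K$. In the next theorem, $F$ may be evaluated outside $\mathcal K$.

**Theorem 4.3.** *Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^d$. Suppose that, for every $v\in\mathcal K$, we have $\|v-x_0\|\le R$ and $x_0$ is centered with respect to $v$. Let $B=I$, $c=0$, $\mu=0$, and let (C₁) hold with $E\ge R\|F(x_0)\|+LR^2$. Run Algorithm 3.1 under (C₃) with*

$$z_0=x_0,\qquad g_k=F(z_k),\qquad a_k=\min\{T_{k-1},\ \gamma_0/(2L)\}.$$

*Then $x_N$ is strictly feasible, $\operatorname{gap}(x_N)\le\varepsilon$, and $N\le2\Lambda+1+12LR^2/\varepsilon$. Statements 2 and 3 of Theorem 3.7 also hold.*

*Proof.* Condition (C₂) is immediate. At most $2\Lambda$ iterations have $a_k=T_{k-1}$, and each of the others increases $T_k$ by $\gamma_0/(2L)$. This gives the bound on $N$.

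Put $\pi_k=\|y_k-z_k\|$ and $\zeta_k=\|z_k-y_{k-1}\|$, so that $\pi_0=0$. By (2.7),

$$\pi_k\le\frac{a_kL}{\gamma_0}\|z_k-z_{k-1}\|\le\frac{\zeta_k+\pi_{k-1}}2.$$

Hence $\pi_k^2\le(\zeta_k^2+\pi_{k-1}^2)/2$, and summation gives $V=\frac{\gamma_0}2\sum_k(\pi_k^2-\zeta_k^2)\le0$.

Let $v\in\mathcal K$ and $u=v+(x_0-v)/\bar T$. By monotonicity and (2.5),

$$\sum_ka_kg_k^T(z_k-u)\ge T_NF(u)^T(x_N-u)-F(u)^T(x_0-u).$$

On $\mathcal K$ we have $\|F\|\le E/R$. Therefore $F(u)^T(x_0-u)\le E$, and

$$F(v)^T(x_N-v)-F(u)^T(x_N-u)\le\Big(\frac ER+2LR\Big)\|u-v\|\le\frac{3E}{\bar T}=\frac\varepsilon2.$$

Apply Lemmas 3.4 and 3.5 and maximize over $v$. We obtain (3.9) with $\operatorname{gap}(x_N)$ in place of $f(x_N)-f(x^*)$, and we conclude as before. $\square$

**Remark 2.** Apart from the additive $\Lambda$, and the argument of the logarithm in row 2, the entries of Table 1 are the optimal first-order rates in high dimension [17, 19, 20, 21].

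The term $\sqrt\vartheta\Lambda$ is necessary for methods whose steps have local norm at most $1/2$. To see this, minimize $\mathbf e^Tx$ over the orthant of $\mathbb R^n$ from $x_0=\mathbf e$. Each such step increases $\Phi=-\sum_i\log x_i$ by at most $\sqrt n$, while $\mathbf e^Tx\le\varepsilon$ forces $\Phi(x)\ge n\log(n/\varepsilon)$. We claim no lower bound for other ways of using Newton systems.

## 5. Linear constraints

Consider

$$\min f(x),\qquad Ax=b,\quad x\ge0, \tag{5.1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $1\le m<n$. The total length $\ell$ does not grow with $N$, so the total cost of partial updating does not grow with $N$ either. Partial updating goes back to Karmarkar [16] and Vaidya [27]. We use the dyadic schedule presented by Lee and Vempala [29]. Square roots, logarithms and exponentials count as single operations.

**Theorem 5.1.** *Let $f$ have an $L$-Lipschitz gradient and be $\mu$-strongly convex on $\mathbb R^n$, where $\mu\ge0$. Let $x^*$ solve (5.1), and let $x_0>0$ be feasible with $\sum_ix_i^*/x_{0,i}\le2n$. Suppose that $R\ge\|x_0-x^*\|$, $R>0$, and $E\ge\max\{f(x_0)-f(x^*),\mu R^2,\varepsilon\}$. Then a strictly feasible $\varepsilon$-optimal point can be found with $N+1$ gradient evaluations, where $N$ is bounded as in Theorem 3.7, and*

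$$O\big(Nn^2+n^{2.5}\Lambda\log n\big)$$

*further operations.*

*Proof.* Write $x=x_0+Z\xi$, where the columns of $Z$ form a basis of $\ker A$. We apply Theorem 3.7 in the variable $\xi$ with

$$B=Z,\qquad c=0,\qquad h(y)=f(x_0+y)-\frac\mu2\|y\|^2,\qquad\Phi=-\sum_i\log x_i,\qquad\vartheta=n.$$

The assumption on $x_0$ is exactly (3.1).

Let $w=(\lambda_kx^2)^{-1}$. We maintain a vector $\bar w$ with $\|\log\bar w-\log w\|_\infty\le1/100$ and take $H=\lambda_kZ^T\operatorname{diag}(\bar w)Z$. This satisfies (C₃). The vectors $p_k$, $s$ and $r(x,s)$ can be stored in the form $Z^Tv$ with $v\in\mathbb R^n$. For such a right-hand side, the direction in the original variables is

$$\Delta x=\lambda_k^{-1}\big(W-WA^T(AWA^T)^{-1}AW\big)v,\qquad W=(I+\operatorname{diag}\bar w)^{-1}.$$

Thus $Z$ is never needed, and a Newton step costs $O(n^2)$ once $(AWA^T)^{-1}$ is available. All Newton steps together cost $O(Nn^2+n^{2.5}\Lambda)$.

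It remains to maintain $\bar w$ and the inverse. Join the successive vectors $\log w$ by a polygonal curve. A Newton step contributes at most $2.1\,\delta$ to its Euclidean length. By (3.3), the changes of $\lambda_k$ contribute at most $2\sqrt n\Lambda$ in total. Place checkpoints $u^0,u^1,\dots,u^C$ on the curve at multiples of $1/200$ in arc length. Then $C=O(\sqrt n\Lambda)$ by Theorem 3.7.

Let $l^*=\lceil\log_2\sqrt n\rceil$. At checkpoint $j$, we reset certain coordinates of $\log\bar w$ to those of $u^j$:

- If $2^{l^*}$ divides $j$, we reset all coordinates.
- Otherwise, for every $l<l^*$ such that $2^l$ divides $j$, we reset the coordinates with $|u_i^j-u_i^{j-2^l}|>1/(400\,l^*)$. There are at most $4^{l+1}(l^*)^2$ of them.

The interval since the last reset of a coordinate splits into at most $2l^*$ aligned dyadic intervals. On each of them, the coordinate changes by at most $1/(400\,l^*)$. Hence $\log\bar w$ is within $1/200$ of the latest checkpoint in the maximum norm, and within $1/100$ of $\log w$, as required.

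Matrices of order $t$ can be multiplied and inverted in $O(t^{2.4})$ operations [5]. By the Woodbury formula and blockwise multiplication, changing $t$ entries of $\bar w$ therefore costs $O(n^2t^{0.4})$. The total cost of the updates is

$$O\Big(\big(1+C/\sqrt n\big)n^{2.4}+\sum_{l<l^*}\frac C{2^l}\,n^2\big(4^l(l^*)^2\big)^{0.4}\Big)=O\big(n^{2.5}\Lambda\log n\big).\qquad\square$$

Once $N\ge\sqrt n\,\Lambda\log n$, an arbitrary dense system of linear constraints costs $O(n^2)$ operations per gradient on average. This is the cost of one dense matrix-vector product of order $n$. For comparison, the fastest known method for dense linear programs takes $n^{\omega+o(1)}\log(1/\varepsilon)$ expected time [14], where $\omega$ is the exponent of matrix multiplication. Solving each projection separately, even at that speed, would cost about $Nn^\omega$.

## 6. Conclusion

We presented an interior point framework whose right-hand side carries a black-box objective or a monotone operator. From a well-centered starting point, the number of Newton steps is the sum of the first-order complexity and the classical $O(\sqrt\vartheta\log(1/\varepsilon))$ bound. The number of factorizations is bounded by the second term alone. Both facts come from one inequality, (3.9), which controls the error and the length of the trajectory at the same time.

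The results assume exact arithmetic and known bounds on the problem constants. The numerical constants were not optimized, and we have not tested the method computationally.

Two questions remain open. Our inner steps use a narrow neighborhood, and it would be useful to carry the analysis over to the wide neighborhood and the function class of [11]. It would also be interesting to know whether optimal second-order rates add to the barrier complexity in the same way.
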